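\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eproof}{\hfill$\blacksquare$\medskip}
\allowdisplaybreaks

\begin{document}

\title{Which Grapevines Permit Learning? A Sharp Criterion for General Trees with Uncertain Mutation Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize the trees through which a Bayesian can learn from noisily relayed messages. Jackson, Malladi and McAdams showed that, when all sources are equally distant and all agents are alike, learning has a sharp threshold if mutation rates are known and is impossible if they are uncertain. We allow sources at different distances, joint uncertainty about both mutation rates, and an unknown bias for each agent. To each tree we attach an electrical circuit. The learner learns fully if and only if the circuit's power diverges, and learns nothing if and only if it vanishes. (With individual biases, we assume that relaying agents have bounded degree.) The earlier threshold and impossibility results are two special cases. One step of variation in distance can restore the known-rates threshold when rates are uncertain, and a one-bit label on messages can be enough to exploit it. Conversely, slight individual biases preclude learning from equidistant sources even when average rates are known, unless the learner has exponentially many friends.
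\end{abstract}

\newpage
\begin{flushright}
\emph{Any testimony, the further off it is from the original truth,\\ the less force and proof it has.}\\ John Locke
\end{flushright}

\section{Introduction}

Someone who hears that a medicine is unsafe has rarely spoken to anyone who tested it. The claim has passed through many people, and she does not know which way they tend to distort what they hear. Some reports have traveled further than others, and many have passed through the same few acquaintances. Which networks let her recover the truth? How much must she know about the route that a message took?

\citet{JMM20} answer the first question for a learner who has $n$ sources, all at distance $T$, and identical relaying agents. Let $p$ be the chance that a message survives a step, and let $M$ be one minus the sum of the two mutation rates. With known rates, the threshold for learning is $n=1/(p^TM^{2T})$ (their Lemma 1). With an uncertain ratio of the rates, nothing is learned as $T$ grows, whatever $n$ is (their Proposition 1). The shape of the tree plays no part in either result.

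We obtain a necessary and sufficient condition that contains both results and applies when distances and agents differ. Treat each link as a resistor, and attach to each source a battery whose voltage decays with its distance. Ground the learner if she knows the population's average bias, and leave her ungrounded if she does not. The power that this circuit dissipates determines whether she learns everything, something, or nothing (Theorem \ref{main}). The earlier impossibility result is the case in which all batteries have the same voltage and there is no ground, so that no current flows.

The criterion has three main consequences. First, uncertainty about mutation rates need not raise the threshold at all. With $n$ sources at each of the distances $T$ and $T+1$, the threshold is again $1/(p^TM^{2T})$. For identical agents we also find the exact limiting distribution of beliefs at the threshold.

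Second, impossibility needs no uncertainty about the population. If sources are equidistant and each agent has a slight bias of her own, then a learner with subexponentially many friends learns nothing, even if she knows the distribution of biases exactly. Variation in distance helps here too, but it now matters where short and long routes merge. This produces a new family of critical degrees.

Third, when agents are identical, a platform need not report exact distances. Under a joint density on the two rates, unlabeled messages from afar teach nothing, whereas a single bit marking the messages that were forwarded many times permits full learning whenever complete route information does.

In a short extension, we prove the conjecture of \citet{JMM20} that, on a single chain, a Bayesian beats the best of their rules of thumb by a factor of at most $4/3$.

\paragraph{Some Background and Related Work}

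The latest version of the threshold and impossibility results is in \citet{JMM26}, again for equidistant sources and independent noise. That paper observes informally (Section 3.4) that comparing messages from two known distances would allow at least partial learning. It also mentions agent-specific bias as a natural complication, and sets it aside (Section 2). The idea of studying these two features is thus theirs; our contribution is the characterization. \citet{JMM22} study caps on depth and breadth, and \citet{ACY16} study how uncertainty about signal distributions undermines agreement.

Our methods have several antecedents. \citet{EKPS00} use electrical flows to build linear estimators of a bit broadcast from the root of a tree. Removing shared noise on a tree by taking contrasts goes back to \citet{F85}. In a Gaussian model on a tree, \citet{A08} shows that the degree of the root limits the estimation of an intercept, which parallels our Proposition \ref{friends}. Hiding a small shift in many independent variables is the idea of \citet{S65}. The additional difficulty here is that $M$ may be unknown, so that the learner knows neither the voltages nor the resistances, even up to exponential factors. We show that the currents computed at one value of $M$, suitably pruned, yield a test that works at every larger value.

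\section{The Model of Noisy Transmission}\label{model}

The state is $\omega\in\{0,1\}$, with prior $\Pr(\omega=1)=\theta\in(0,1)$.

For each $T\ge1$ there is a finite tree whose root is the learner. The other nodes are \emph{agents}. We write $|v|$ for the distance of $v$ from the root, and $u\preceq v$ if $u$ is an agent on the path from $v$ to the root, including $v$ itself. Agents at distance 1 are the learner's \emph{friends}. A nonempty set of agents, not necessarily leaves, are \emph{sources}. Source $i$ is at distance $t_i\geq T$.

Each source $i$ starts a message equal to $\omega$, and each agent $v\preceq i$ in turn passes it one step toward the root. At each step the message survives with probability $p\in(0,1]$. If it survives, agent $v$ turns a 0 into a 1, or a 1 into a 0, with respective probabilities
\[
\mu^v_{01}=(1-M)\rho_v,\qquad \mu^v_{10}=(1-M)(1-\rho_v),\qquad\text{where }\rho_v=\rho+\sigma\xi_v .
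\]
Given these rates, the noise is independent across steps and messages. We call $M\in(0,1)$ the \emph{fidelity}, $\rho\in(\sigma,1-\sigma)$ the \emph{average bias}, and $\sigma\xi_v$ the \emph{individual bias} of $v$. The constants $p$ and $\sigma\in[0,1/2)$ are known. The $\xi_v$ are i.i.d.\ with mean zero and a known density $g$ supported in $[-1,1]$. We assume finite Fisher information: $\sqrt g$ is absolutely continuous on $\mathbb R$, with a square-integrable derivative.

The variables $\omega$, $(M,\rho)$ and $(\xi_v)$ are independent, and their priors do not vary with $T$. The prior on $M$ is arbitrary, and may be a point mass. There are two cases for $\rho$:
\begin{itemize}
\item[(K)] The average bias is \emph{known}: $\rho$ is a constant.
\item[(U)] The average bias is \emph{uncertain}: conditional on $M$, $\rho$ has a density.\footnote{This covers any joint density on the two average mutation rates. It also covers a fixed $M$ with any density on $\rho$. \citet{JMM26} assume that the density of $\rho$ is continuous and positive on a connected support. \citet{JMM20} hold $M$ fixed in their proof and word their statement for atomless priors; we make no claim about priors without a density.}
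\end{itemize}
The setting of the earlier results is $\sigma=0$ and $t_i=T$ for all $i$, with $\rho=\mu_{01}/(\mu_{01}+\mu_{10})$ and both rates positive.

The learner knows the tree and observes $I_T=(s_i)$, where $s_i\in\{0,1,\emptyset\}$ is what arrives from source $i$. Her posterior is $b_T=\Pr(\omega=1\mid I_T)$. She \emph{learns fully} if $b_T\to\omega$ in probability as $T\to\infty$, and \emph{learns nothing} if $b_T\to\theta$ in probability.

Agent $v$ changes the probability that a message is 1 from $x$ to $Mx+(1-M)\rho_v$. Hence the message from $i$ arrives with probability $p^{t_i}$ and, if it arrives, equals 1 with probability
\begin{equation}\label{x}
x_i=\rho+(\omega-\rho)M^{t_i}+\kappa\sigma\sum_{v\preceq i}M^{|v|}\xi_v,\qquad \kappa=\frac{1-M}{M}.
\end{equation}

We say that \emph{degrees are bounded} if no agent has more than $\Delta$ children, for some $\Delta\ge1$ that is independent of $T$. This does not restrict the number of the learner's friends.

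\section{Learning on General Trees}

\subsection{A Necessary and Sufficient Condition}

Give the link from $v$ to its parent the resistance $\sigma^2M^{2|v|}$. Join each source $i$, by a \emph{lead} of resistance $p^{-t_i}$, to a \emph{terminal} held at voltage $M^{t_i}$. In case (K), hold the root at voltage zero. The \emph{power} of this circuit is
\begin{equation}\label{power}
\PP_T(M)=\min_{c,\,y}\Big\{\sum_v y_v^2+\sum_i p^{t_i}\big(M^{t_i}-\phi_i\big)^2\Big\},\qquad
\phi_v=c+\sigma\sum_{u\preceq v}M^{|u|}y_u .
\end{equation}
Here $\phi_v$ is the voltage at $v$, and $c$ is the voltage at the root. We impose $c=0$ in case (K) and leave $c$ free in case (U). The power is random only through $M$.

\begin{theorem}\label{main}
Suppose that $\sigma=0$ or that degrees are bounded. In both cases (K) and (U):
\begin{enumerate}
\item The learner learns fully if and only if $\PP_T(M)\to\infty$ in probability.
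\item The learner learns nothing if and only if $\PP_T(M)\to0$ in probability.
\end{enumerate}
With $\sigma>0$ and unrestricted degrees, the ``if'' in part 2 still holds, and so does the ``if'' in part 1 when $M$ is known.
\end{theorem}

Proofs are collected in the Appendix.

To see why power matters, note from (\ref{x}) that a change of state moves $x_i$ by $M^{t_i}$. A skeptic can attribute this movement to the average bias, to individual biases, or to sampling error. These correspond to $c$, to the $y_v$, and to the residuals in (\ref{power}), and the power is the statistical cost of her most plausible story. When that cost is large, the currents tell the learner how to weight the messages so as to refute every such story. Current flows from nearer sources to farther ones, and nearer sources are more truthful at \emph{every} fidelity. This is what allows one test to serve for many values of $M$.

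\subsection{Learning Despite Uncertain Mutation Rates}

Suppose that agents are identical ($\sigma=0$). Let $N_t$ be the expected number of messages that arrive from distance $t$, and let $N=\sum_tN_t$. Then (\ref{power}) is a weighted second moment in case (K) and a weighted variance in case (U):
\begin{equation}\label{var}
\text{(K): }\ \PP_T=\sum_tN_tM^{2t},\qquad\quad
\text{(U): }\ \PP_T=\frac1N\sum_{t<t'}N_tN_{t'}\big(M^t-M^{t'}\big)^2 .
\end{equation}
With $n$ sources at distance $T$, these equal $np^TM^{2T}$ and $0$, which gives Lemma 1 and Proposition 1 of \citet{JMM20}. With $n$ sources at each of the distances $T$ and $T+1$, the power in case (U) is
\[
\frac{p(1-M)^2}{1+p}\;np^TM^{2T}.
\]
The learner then needs only the order of $n$ that she would need if she knew both rates.

The power also determines beliefs exactly at the threshold.

\begin{proposition}\label{window}
Suppose that $\sigma=0$, $M$ is known, and $\PP_T\to\Pi\in(0,\infty)$. Let $V=\Pi/(\rho(1-\rho))$. In both cases (K) and (U), jointly with $(\omega,\rho)$,
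\[
\log\frac{b_T}{1-b_T}\ \Longrightarrow\ \log\frac{\theta}{1-\theta}+\Big(\omega-\frac12\Big)V+\sqrt V\,\zeta,
\]
where $\zeta$ is standard normal and independent of $(\omega,\rho)$.
\end{proposition}

\subsection{Individual Bias and the Shape of the Network}

When $\sigma>0$, messages that share a relay share its bias, and the shape of the tree matters. We write $\asymp$ for equality up to positive factors that depend only on $M$, $p$, $\sigma$ and, where it appears, the degree $d$.

\begin{proposition}\label{friends}
Suppose that $\sigma>0$, case (K) holds, and all sources are at distance $T$. If $n_z$ sources are reached through friend $z$, then
\[
\PP_T(M)\asymp M^{2T}\sum_{|z|=1}\min\{1,\,n_zp^T\}.
\]
In particular, a learner with $e^{o(T)}$ friends learns nothing, however many sources she has.
\end{proposition}

Each friend is worth at most a bounded number of independent messages. Thus the critical degree $1/(pM^2)$, which \citet{JMM20} obtain for trees with equidistant sources, disappears under any $\sigma>0$. It can reappear when distances vary.

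\begin{proposition}\label{regular}
Suppose that $\sigma>0$, $M$ is known, and every non-leaf node has $d\ge2$ children. The following hold in both cases (K) and (U).
\begin{enumerate}
\item Let the tree be complete to depth $T+L$, where $L=L(T)\ge1$, and let all agents at distances $T,\dots,T+L$ be sources. The learner learns fully if $d>1/(pM^2)$, and nothing if $d<1/(pM^2)$. At equality she learns fully if and only if $L\to\infty$.
\item Fix $\alpha\in(0,1)$. Let the tree be complete to depth $T+1$. Below each agent at distance $\lfloor\alpha T\rfloor$, let the sources be the distance-$T$ agents in one child's branch and the distance-$(T+1)$ agents in the other branches. The learner learns fully if $d>d(\alpha)$, and nothing if $d<d(\alpha)$, where
\[
d(\alpha)=\max\Big\{\frac1{pM^2},\ M^{2-2/\alpha}\Big\}.
\]
\end{enumerate}
\end{proposition}

In a comparison of two messages, the biases of their common relays cancel. Routes should therefore merge far from the learner. For example, with $p=0.5$ and $M=0.8$, degree 4 suffices when $\alpha=1/2$, but degree 56 is needed when $\alpha=1/10$. The two networks have the same number of sources at every distance.

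\section{Overcoming Bias by Labeling Messages}

So far the learner has known where each message came from. When agents are identical, she needs some of this information, but very little.

\begin{proposition}\label{label}
Suppose that $\sigma=0$ and case (U) holds.
\begin{enumerate}
\item A learner who sees only the total numbers of 0s and 1s learns nothing, on any sequence of trees.
\item Suppose that the prior on $M$ is atomless and that a learner who sees $I_T$ learns fully. Then there are cutoffs $k(T)$ for which the following rule is correct with probability tending to one. Label the messages that have traveled more than $k(T)$ steps, and guess 1 exactly when the share of 1s is higher among unlabeled messages than among labeled ones.
\end{enumerate}
\end{proposition}

The heavily forwarded messages act as a control group. They say little about the state, and for that reason they reveal the direction in which people distort. The platform chooses the cutoff, and the learner needs no knowledge of the tree or of any parameter to apply the rule. The label requires a count of forwards, but no inspection of content.

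\section{An Extension: Rules of Thumb on a Single Chain}

Consider now a single chain of length $T$, with identical agents and known rates $\mu_{01},\mu_{10}\in[0,1/2]$. A 1 survives a step with probability $p_1$, and a 0 with probability $p_0\le p_1$. \citet{JMM20} compare a Bayesian with three limited learners. The \emph{survival} learner guesses 1 exactly when a message arrives. The \emph{content} learner follows the message, and follows the prior if none arrives (tossing a coin if $\theta=1/2$). The \emph{naive} learner always follows the prior. Let $U_B,U_S,U_C,U_N$ be the four probabilities of a correct guess.

For symmetric rates, their Proposition 4 bounds the Bayesian's advantage by $4/3$ when $T=1$ and by $3/2$ otherwise. They conjecture that $4/3$ always holds.

\begin{proposition}\label{thumb}
For every $T$, and for symmetric or asymmetric rates, $U_B\le\frac43\max\{U_S,U_C,U_N\}$. The constant is the best possible for every $T$.
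\end{proposition}

\section{Concluding Remarks}

A single quantity decides whether relayed messages reveal the state. A learner who is unsure of the population's bias must compare messages that have traveled different distances. If she is also unsure of individuals' biases, and has few friends, those messages must share much of their route.

Our characterization takes survival and fidelity to be common to all agents, and survival to be independent of content. If fidelities were unknown and varied across agents, (\ref{x}) would no longer be linear in the individual parameters. We do not know the threshold in that case.

\appendix
\section{Proofs}

For a vector $w=(w_i)$ indexed by sources, let $w(v)=\sum_{i\succeq v}w_i$. Call $w$ \emph{admissible} if case (K) holds, or if case (U) holds and $\sum_iw_i=0$. For $m\in(0,1)$ define
\[
\langle w,w'\rangle_m=\sum_ip^{-t_i}w_iw_i'+\sigma^2\sum_vm^{2|v|}w(v)w'(v),\qquad \|w\|_m^2=\langle w,w\rangle_m .
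\]
Constants $C$ never depend on $T$, $t$ or the tree. All lemmas apply along any subsequence of values of $T$. Unless we say otherwise, $\sigma=0$ or degrees are bounded.

The objective in (\ref{power}) is a strictly convex quadratic. Given $M$, let $(c,y)$ be its minimizer, $\phi$ the resulting voltages, and $j_i=p^{t_i}(M^{t_i}-\phi_i)$ the current entering at source $i$. The first lemma sorts this current by the distance at which it enters. It needs no bound on degrees.

\begin{lemma}\label{flow}
All voltages lie in $[0,M^T]$. Also $y_v=\sigma M^{|v|}j(v)$, $\|j\|_M^2=\PP_T(M)$, and
\begin{equation}\label{dual}
\langle w,j\rangle_M=\sum_iw_iM^{t_i}\quad\text{for every admissible }w.
\end{equation}
Moreover, $j=\sum_{t\ge T}j^t$, where the $j^t$ are admissible and, for some numbers $q_t\geq0$:
\begin{itemize}
\item[(a)] each $j^t_i$ is zero or has the sign of $j_i$, and each $j^t(v)$ is zero or has the sign of $j(v)$;
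\item[(b)] $(1-m)q_tm^t\le\sum_ij_i^tm^{t_i}\le q_tm^t$ for every $m\in(0,1)$;
\item[(c)] $|j_i^t|\le M^t$ and $\sigma^2M^{2|v|}|j^t(v)|\le M^t$;
\item[(d)] for every agent $z$ and every $\ell>|z|$,
\[
\sum_{v\succeq z,\ |v|=\ell}|j^t(v)|\le|j^t(z)|+2\sum_{i\succeq z,\ t_i=t}|j^t_i|.
\]
\end{itemize}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{flow}:}
Projecting every voltage onto $[0,M^T]$ increases no term of (\ref{power}), so uniqueness gives the first claim. The first-order conditions are $y_v=\sigma M^{|v|}j(v)$ and, in case (U), $\sum_ij_i=0$. They give $\|j\|_M^2=\PP_T(M)$ and
\[
\langle w,j\rangle_M=\sum_iw_i(M^{t_i}-\phi_i)+\sum_iw_i(\phi_i-c).
\]
This is (\ref{dual}), since $c\sum_iw_i=0$ for admissible $w$.

Send $j_i$ from terminal $i$ to source $i$, and $j(v)$ from $v$ to its parent. In case (K), send $\sum_ij_i$ from the root, through a wire of zero resistance, to a ground terminal. The ground has voltage 0, and we assign it distance $\infty$. This flow is conserved except at terminals, and the voltage drop on each wire is its resistance times its current.

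The wires form a tree. So the flow is a sum of positive multiples of unit flows along simple paths between terminals, each following the direction of the current. (Follow the current from an entry to an exit, subtract the largest possible multiple of that path, and repeat. Each step empties a wire.) Voltage weakly falls along such a path, and strictly falls across a lead. A path therefore starts at a terminal of some finite distance $t$ and ends at one of distance $t'\ge t+1$.

Let $j^t$ collect the paths that start at distance $t$, and let $q_t$ be their total weight. Then $j^t$ is admissible and (a) holds. A unit path contributes $m^t-m^{t'}\in[(1-m)m^t,m^t]$ to the sum in (b), which proves (b). The voltage drop on any wire used by $j^t$ is at most $M^t$, which together with (a) gives (c).

For (d), consider a path of $j^t$ that uses the link from some $v\succeq z$ with $|v|=\ell$ to its parent. If it also uses the link from $z$ to its parent, it does so for only one such $v$. Otherwise it stays within the branch of $z$, so it starts at a source $i\succeq z$ with $t_i=t$, and it does so for at most two such $v$. Summing over paths gives (d).\eproof

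\begin{lemma}\label{remote}
Fix $M$. (a) For each $m\in(M,1)$ there are $\beta\in(0,1)$ and $C$ such that $\|j^t\|_m\le C(m/M)^{\beta t}\|j^t\|_M$ for all $t$ and $T$. (b) $\max_v|y_v|\to0$ as $T\to\infty$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{remote}:}
If $\sigma=0$, the norm does not depend on $m$ and $y=0$. So let $\sigma>0$. Given $m\in[M,1)$, choose $\beta\in(0,1)$ with $m^{2\beta}\Delta^{1-\beta}<1$, and put $k=\lceil\beta t\rceil$. Then $1\le k\le t$ and
\begin{equation}\label{beta}
m^{2k}\Delta^{t-k}\le\big(m^{2\beta}\Delta^{1-\beta}\big)^t\le1 .
\end{equation}
An agent at distance $k$ has at most $\Delta^{t-k}$ sources at distance $t$ in her branch.

(a) Let $Q_\ell=\sum_{|v|=\ell}j^t(v)^2$. Square Lemma \ref{flow}(d), apply Cauchy--Schwarz, and sum over $|z|=k$. This gives $Q_\ell\le2Q_k+8\Delta^{t-k}\sum_i(j_i^t)^2$ for $\ell>k$. By (\ref{beta}),
\[
\sum_{\ell>k}m^{2\ell}Q_\ell\le\frac{2m^{2k}Q_k+8\sum_i(j^t_i)^2}{1-m^2}.
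\]
For $\ell\le k$ we have $m^{2\ell}\le(m/M)^{2k}M^{2\ell}$. Hence $\|j^t\|_m^2\le C(m/M)^{2k}\|j^t\|_M^2$, and $k\le\beta t+1$ gives the claim.

(b) Take $m=M$. If $|v|\le k$, Lemma \ref{flow}(c) gives $M^{|v|}|j^t(v)|\le\sigma^{-2}M^{t-k}$. If $|v|>k$, apply Lemma \ref{flow}(c) and (d) to the ancestor $z$ of $v$ at distance $k$. In either case,
\[
M^{|v|}|j^t(v)|\le\sigma^{-2}M^{t-k}+2M^{k+t}\Delta^{t-k}.
\]
Since $k\le\beta t+1$ and $M^{k+t}\le M^{2k}$, the right side decays geometrically in $t$, by (\ref{beta}). So $|y_v|=\sigma\sum_{t\ge T}M^{|v|}|j^t(v)|$ tends to zero uniformly in $v$.\eproof

Let $D_T(M)$ be the total variation distance between the laws of $I_T$ in the two states, conditional on $M$. The next lemma shows that low power hides the state.

\begin{lemma}\label{hide}
Fix $M$. If $\PP_T(M)\to0$, then $D_T(M)\to0$; this needs no bound on degrees. If $\PP_T(M)$ is bounded, then $\limsup D_T(M)<1$.
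\end{lemma}

\noindent\textbf{Proof of Lemma \ref{hide}:}
Define
\[
\delta=\frac c{1-c},\qquad h_v=\frac{y_v}{\kappa(1-c)},\qquad \tilde\rho=\rho+\omega\delta,\qquad\tilde\xi_v=\xi_v+\omega h_v .
\]
Since $0\le c\le M^T$, we have $\delta\to0$ and $1-c\ge1-M$. Substituting in (\ref{x}),
\begin{equation}\label{shift}
x_i=\tilde\rho\,(1-M^{t_i})+\kappa\sigma\sum_{v\preceq i}M^{|v|}\tilde\xi_v+\omega\,\frac{M^{t_i}-\phi_i}{1-c}.
\end{equation}
The \emph{affinity} of two laws is the integral of the geometric mean of their densities. Let $A_T$ be the affinity of the laws of $(\tilde\rho,\tilde\xi,I_T)$ in the two states. Discarding coordinates cannot increase total variation, so the standard bound by affinity gives $D_T(M)\le\sqrt{1-A_T^2}$. We bound the three components of $A_T$ in turn.

Fix $\eta>0$ and let $B=[\sigma+\eta,1-\sigma-\eta]$. In case (U), let $f$ be the density of $\rho$ given $M$, and put
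\[
\lambda_T=\int\sqrt{(f\mathbf 1_B)(u)\,(f\mathbf 1_B)(u-\delta)}\,du .
\]
By continuity of translation in $L^2$, $\lambda_T\to\Pr(\rho\in B\mid M)$. In case (K), $\delta=0$; take $\eta$ small enough that $\rho\in B$, and put $\lambda_T=1$.

The two laws of $\tilde\xi_v$ have affinity
\[
1-\tfrac12\big\|\sqrt g-\sqrt g(\cdot-h_v)\big\|_2^2\ \ge\ 1-\tfrac12h_v^2\big\|(\sqrt g)'\big\|_2^2\ \ge\ 1-Cy_v^2 .
\]

Finally, consider a value of $(\tilde\rho,\tilde\xi)$ that corresponds in each state to $\rho\in B$ and to $|\xi_v|\le1$ for all $v$. In both states $x_i$ then lies in $[(1-M)\eta,\,1-(1-M)\eta]$, where $\sqrt x$ and $\sqrt{1-x}$ are Lipschitz. By (\ref{shift}), the two conditional laws of $s_i$ have affinity at least $1-Cp^{t_i}(M^{t_i}-\phi_i)^2$. The messages are conditionally independent, so
\[
A_T\ge\lambda_T\prod_v\big(1-Cy_v^2\big)_+\prod_i\big(1-Cp^{t_i}(M^{t_i}-\phi_i)^2\big)_+ ,
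\]
with $C$ depending only on $M$, $\eta$ and $g$.

In particular $A_T\ge\lambda_T(1-C\PP_T(M))$. Letting $T\to\infty$ and then $\eta\to0$ proves the first claim. For the second, $|M^{t_i}-\phi_i|\le M^T$ and Lemma \ref{remote}(b) show that every factor in the two products eventually exceeds $1/2$. Since $1-u\ge e^{-2u}$ on $[0,1/2]$, we get $A_T\ge\lambda_Te^{-2C\PP_T(M)}$. For small $\eta$, this stays away from zero.\eproof

The last lemma builds weights at one fidelity and controls them at all others.

\begin{lemma}\label{test}
Fix $M_0\in(0,1)$ with $\inf_T\PP_T(M_0)>0$. For large $T$ there is an admissible $w$ such that $G_T(m)=\sum_iw_im^{t_i}$ satisfies:
\begin{itemize}
\item[(a)] $G_T(M_0)=1$ and $\|w\|_{M_0}^2\le2/\PP_T(M_0)$;
\item[(b)] $0\le G_T(m)\le1/(1-M_0)$ for $m\le M_0$;
\item[(c)] $G_T(m)\to\infty$ and $\|w\|_m/G_T(m)\to0$ for each $m>M_0$.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{test}:}
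Take the currents at $M_0$, and put $a_t=\langle j^t,j\rangle_{M_0}=\sum_ij_i^tM_0^{t_i}\geq0$. Then $\sum_ta_t=\PP_T(M_0)$. We discard the distances that carry very little power. Let
\[
H=\{t\ge T:a_t\ge t^{-2}\},\qquad a=\sum_{t\in H}a_t,\qquad w=\frac1a\sum_{t\in H}j^t .
\]
Since $\sum_{t\ge T}t^{-2}\to0$, eventually $a\ge\PP_T(M_0)/2$. By Lemma \ref{flow}(a), $\|j^t\|^2_{M_0}\le a_t$ and $\|aw\|_{M_0}^2\le\langle aw,j\rangle_{M_0}=a$. This proves (a).

With $r=m/M_0$, Lemma \ref{flow}(b), applied at $m$ and at $M_0$, gives
\[
(1-m)\sum_{t\in H}r^ta_t\ \le\ aG_T(m)\ \le\ \frac1{1-M_0}\sum_{t\in H}r^ta_t .
\]
This proves (b), and shows that $G_T(m)\ge(1-m)r^T\to\infty$ when $r>1$. On $H$ we have $\sqrt{a_t}\le ta_t$. So for $r>1$, Lemma \ref{remote}(a) gives
\[
a\|w\|_m\le C\sum_{t\in H}r^{\beta t}\sqrt{a_t}\le C\Big(\sup_{t\ge T}tr^{-(1-\beta)t}\Big)\sum_{t\in H}r^ta_t .
\]
The supremum tends to zero, which proves (c).\eproof

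\noindent\textbf{Proof of Theorem \ref{main}:}
Let $D_T$ be the total variation distance between the laws of $I_T$ in the two states. By Bayes' rule, $\E|b_T-\theta|=2\theta(1-\theta)D_T$, and $\E\min\{b_T,1-b_T\}$ lies between $\min\{\theta,1-\theta\}(1-D_T)$ and $1-D_T$. Also $\E|b_T-\omega|=2\E\, b_T(1-b_T)$. Thus learning nothing is equivalent to $D_T\to0$, and learning fully to $D_T\to1$. Since $M$ is independent of $\omega$, $D_T\le\E D_T(M)$. We use repeatedly that a sequence converges in probability exactly when every subsequence has a further subsequence that converges to the same limit almost surely.

\emph{Part 2, ``if.''} Along any subsequence on which $\PP_T(M)\to0$ almost surely, Lemma \ref{hide} and bounded convergence give $D_T\to0$. No bound on degrees is used.

\emph{Part 1, ``only if.''} If $D_T\to1$, then $D_T(M)\to1$ in probability. Along any subsequence on which this convergence is almost sure, Lemma \ref{hide} forces $\PP_T(M)\to\infty$ almost surely.

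For the other two implications we choose a value $M_0$, take $w$ from Lemma \ref{test}, and use the statistic
\[
Z_T=\sum_iw_i\big(p^{-t_i}\mathbf 1\{s_i=1\}-\rho\big).
\]
The learner can compute it, because either $\rho$ is known or $\sum_iw_i=0$. By (\ref{x}), the law of total variance, and $\kappa M^{|v|}\le M_0^{-1}\max\{M,M_0\}^{|v|}$,
\begin{equation}\label{moments}
\begin{aligned}
\E[Z_T\mid\omega,M,\rho]&=(\omega-\rho)G_T(M),\\
\operatorname{Var}[Z_T\mid\omega,M,\rho]&\le M_0^{-2}\|w\|^2_{\max\{M,M_0\}}.
\end{aligned}
\end{equation}

\emph{Part 1, ``if.''} Pass to a subsequence on which $\PP_T(m)\to\infty$ for all $m$ in a set $F$ of prior probability one. Given $\varepsilon>0$, choose $M_0\in F$ with $\Pr(M<M_0)\le\varepsilon$; take it at, or close to, $\inf F$. For each $M\ge M_0$ and each $\rho$, Lemma \ref{test}, (\ref{moments}) and Chebyshev's inequality show that $Z_T$ has the sign of $\omega-\rho$ with probability tending to one. Guessing 1 when $Z_T>0$ therefore has limiting error at most $\varepsilon$. Hence $D_T\to1$. If $M$ is known, the same argument works with $M_0=M$ and $w=j/\PP_T(M)$. This uses only Lemma \ref{flow}, and so needs no bound on degrees.

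\emph{Part 2, ``only if.''} Suppose that $\PP_T(M)$ does not tend to zero in probability. Then the set $F=\{m:\limsup\PP_T(m)>0\}$ has positive probability. Choose $M_0\in F$ with $\Pr(M\ge M_0)>0$, again at or close to $\inf F$. Pass to a subsequence on which $\PP_T(M_0)$ stays away from zero. By Lemma \ref{test}(a),(b) and (\ref{moments}), $\E[Z_T^2\mid\omega,M,\rho]\le C$ uniformly on $\{M\le M_0\}$.

Suppose first that $\Pr(M>M_0)>0$. On that event, Lemma \ref{test}(c) shows that $Z_T$ tends in probability to $+\infty$ in state 1 and to $-\infty$ in state 0. Comparing the probabilities of $\{Z_T>K\}$ gives $\liminf D_T\ge\Pr(M>M_0)-C/K^2$, which is positive for large $K$.

Otherwise, $M\le M_0$ almost surely and $\Pr(M=M_0)>0$. The means of $Z_T$ in the two states then differ by $\E G_T(M)\ge\Pr(M=M_0)$. By Cauchy--Schwarz they differ by at most $2\sqrt{CD_T}$. In neither case does $D_T$ tend to zero.\eproof

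\noindent\textbf{Proof of Proposition \ref{window}:}
Put $e_i=M^{t_i}-c$, so that $|e_i|\le M^T$ and $\sum_ip^{t_i}e_i^2=\PP_T$. Let $\mathcal A$ be the set of sources whose messages arrive. The sum $\sum_{\mathcal A}e_i^2$ has mean $\PP_T$ and variance at most $M^{2T}\PP_T$, so it tends to $\Pi$ in probability. In case (U), $\sum_{\mathcal A}e_i$ has mean zero and variance at most $\PP_T$. Hence $c\sum_{\mathcal A}e_i=o_P(1)$ in both cases.

Consider an observer who sees both $I_T$ and $\tilde\rho=\rho+\omega\delta$, as in Lemma \ref{hide}, and call her posterior $\tilde b_T$. In case (U), $\tilde\rho$ contributes $\log(f(\tilde\rho-\delta)/f(\tilde\rho))$ to her log-likelihood ratio. This is $o_P(1)$, by continuity of translation in $L^1$. In case (K) it contributes nothing. Let $\Lambda_T$ be the contribution of the messages.

Fix $(\omega,\rho)$. By (\ref{shift}), her two candidate values of $x_i$ differ by $e_i/(1-c)$, and both tend to $\rho$ uniformly in $i$. A Taylor expansion shows that an arriving message contributes
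\[
\frac{(1+o(1))\,e_i(s_i-x_i)+\big(\omega-\frac12+o(1)\big)e_i^2}{\rho(1-\rho)},
\]
where the $o(1)$ terms are nonrandom and uniform in $i$. Therefore
\[
\rho(1-\rho)\Lambda_T=\sum_{\mathcal A}e_i(s_i-x_i)+\big(\omega-\tfrac12\big)\Pi+o_P(1).
\]
The sum consists of independent centered terms bounded by $M^T$, with total variance tending to $\rho(1-\rho)\Pi$. Lindeberg's theorem gives the stated limit for $\tilde b_T$.

It remains to show that $b_T-\tilde b_T\to0$. Since $x_i-\rho=(\omega-\rho)(e_i+c)$, the last display can be rewritten as
\[
\rho(1-\rho)\Lambda_T=\sum_{\mathcal A}e_i(s_i-\rho)+\big(\rho-\tfrac12\big)\Pi+o_P(1),
\]
in which $\omega$ no longer appears. In case (U) we may replace $\rho$ here by the share of 1s among arriving messages. Indeed $\sum_{\mathcal A}e_i=O_P(1)$, and that share tends to $\rho$ because $N\ge M^{-2T}\PP_T\to\infty$. So there is a function $\hat b_T\in[0,1]$ of $I_T$ with $\E|\tilde b_T-\hat b_T|\to0$. As $b_T=\E[\tilde b_T\mid I_T]$, we also have $\E|b_T-\hat b_T|\to0$.\eproof

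\noindent\textbf{Proof of Proposition \ref{friends}:}
Consider an agent $z$ whose branch contains $n_z\ge1$ sources, all at distance $t$, and whose parent has voltage $\psi$. By the Dirichlet and Thomson principles \citep[Chapter 2]{LP16}, the least contribution of this branch to (\ref{power}) is $(M^t-\psi)^2/R_z$, where $R_z$ is the least energy of a unit flow:
\[
R_z=\min\Big\{p^{-t}\sum_{i\succeq z}w_i^2+\sigma^2\sum_{v\succeq z}M^{2|v|}w(v)^2\ :\ w(z)=1\Big\}.
\]
Cauchy--Schwarz and the term $v=z$ give the lower bound below. Equal weights, for which $\sum_{v\succeq z,|v|=\ell}w(v)^2\le1$ at every $\ell$, give the upper bound:
\begin{equation}\label{res}
\sigma^2M^{2|z|}+\frac1{n_zp^t}\ \le\ R_z\ \le\ \frac{\sigma^2M^{2|z|}}{1-M^2}+\frac1{n_zp^t}.
\end{equation}
Taking $\psi=0$ and $t=T$, and summing over friends, gives the formula. With $e^{o(T)}$ friends, $\PP_T(M)\to0$ for every $M$, and Theorem \ref{main} applies.\eproof

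\noindent\textbf{Proof of Proposition \ref{regular}:}
For part 1, choosing $c=0$ and $y=0$ gives $\PP_T\le\sum_{t=T}^{T+L}(dpM^2)^t$. For a lower bound, pair each source $i$ at a distance $t<T+L$ with one of its children $i'$. Then
\[
(1-M)M^t=(M^t-\phi_i)-\sigma M^{t+1}y_{i'}-(M^{t+1}-\phi_{i'}).
\]
So the three corresponding terms of (\ref{power}) sum to at least $p^{t+1}(1-M)^2M^{2t}/3$. Each term is used by at most two pairs. Hence $\PP_T\asymp\sum_{t=T}^{T+L-1}(dpM^2)^t$, and Theorem \ref{main} applies.

For part 2, let $k=\lfloor\alpha T\rfloor$. By (\ref{res}), each branch headed by an agent at distance $k+1$ has resistance of order $R=M^{2k}+d^{k-T}p^{-T}$. Each agent at distance $k$ joins branches with terminal voltages $M^T$ and $M^{T+1}$. Minimizing over her voltage, their total contribution is of order $M^{2T}/R$. The minimizing voltage lies in $[0,M^T]$ and is the same for all $d^k$ such agents. In case (U), all nodes closer to the root can take this voltage at no cost. So
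\[
\PP_T\asymp d^kM^{2T}/R\asymp M^{2T}\min\big\{(dp)^T,\ (d/M^2)^k\big\}.
\]
This diverges if $d>d(\alpha)$ and vanishes if $d<d(\alpha)$. In case (K), the power is no smaller, and resetting the root's voltage to zero adds at most $dM^{2T}/(\sigma M)^2\to0$.\eproof

\noindent\textbf{Proof of Proposition \ref{label}:}
For part 1 we use the following bound of \citet{E91}. A sum of $n$ independent Bernoulli variables, whose means $x_i$ have average $\bar x\in(0,1)$, is within total variation distance
\[
\frac{\sum_i(x_i-\bar x)^2}{(n+1)\,\bar x(1-\bar x)}
\]
of the Binomial$(n,\bar x)$ law.

Condition on $M$ and on the set $\mathcal A$ of arriving messages, which are independent of $\omega$. We may assume that $n=|\mathcal A|\ge1$. Let $\bar m\le M^T$ be the average of $M^{t_i}$ over $\mathcal A$. Then $\bar x=\rho(1-\bar m)+\omega\bar m$ and $|x_i-\bar x|\le M^T$. Ehm's bound is thus at most $M^{2T}/((1-M)^2\rho(1-\rho))$, which vanishes for each $\rho$. Moreover, $\rho$ has a density, and translations and dilations act continuously on $L^1$. So in either state the law of $\bar x$ approaches that of $\rho$ in total variation. Both estimates are uniform in $\mathcal A$. In both states, the law of the number of 1s is therefore within $o(1)$ of the same mixture of Binomial$(n,\rho)$ laws. Integrating over $M$ and $\mathcal A$ proves part 1.

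For part 2, choose $k(T)$ to minimize the rule's prior probability of error, counting an empty group as an error. Given $\varepsilon>0$ and any subsequence, Theorem \ref{main} yields a further subsequence and an $M_0$ with $\PP_T(M_0)\to\infty$ and $\Pr(M\le M_0)\le\varepsilon$. Here we use that $M$ has no atoms. Let $\nu_k=\min\{\sum_{t\le k}N_t,\sum_{t>k}N_t\}$. By (\ref{var}),
\[
\PP_T(M_0)\le\sum_{k\ge T}M_0^{2k}\nu_k .
\]
So for large $T$, some $k\ge T$ has $M_0^{2k}\nu_k\ge k^{-2}$. With this cutoff, $M^{2k}\nu_k\to\infty$ for every $M>M_0$. With probability tending to one, each group contains at least $\nu_k/2$ messages. Given such arrivals and $(\omega,M,\rho)$, the difference in shares has variance at most $1/\nu_k$. Its mean is $\omega-\rho$ times a number no smaller than $(1-M)M^k$. By Chebyshev's inequality, the limiting error of this cutoff, and hence of $k(T)$, is at most $\varepsilon$.\eproof

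\noindent\textbf{Proof of Proposition \ref{thumb}:}
Let $P_\omega(s)$ be the probability of receiving $s$ in state $\omega$. One step of transmission is stochastically monotone for the order $\emptyset<0<1$, so $P_1(\emptyset)\le P_0(\emptyset)$ and $P_1(1)\ge P_0(1)$. Taking the determinant of the transition matrix restricted to $\{0,1\}$ gives
\[
P_1(1)P_0(0)-P_1(0)P_0(1)=\big(p_0p_1(1-\mu_{01}-\mu_{10})\big)^T\ge0 .
\]
Put $\gamma_s=\theta P_1(s)-(1-\theta)P_0(s)$. Guessing 1 exactly on a set $E$ of signals succeeds with probability $U(E)=1-\theta+\sum_{s\in E}\gamma_s$. By the inequalities above, $\gamma_\emptyset>0$ implies $\theta>1/2$ and $\gamma_1\ge0$, and $\gamma_0>0$ implies $\gamma_1\ge0$. So either a constant guess is optimal, in which case $U_B=U_N$, or $E=\{1\}\cup\{s:\gamma_s>0\}$ is optimal and omits some signal.

If $E=\{1,0\}$, then $U_B=U_S$. If $E=\{1,\emptyset\}$, then $\theta>1/2$ and $U_B=U_C$. If $E=\{1\}$ and $\theta<1/2$, then again $U_B=U_C$. In the remaining case, $E=\{1\}$ and $\theta\ge1/2$. Then $U_C\ge U(\{1,\emptyset\})$, and by additivity
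\[
U_S+U_C\ \ge\ U(\{1\})+U(\{1,0,\emptyset\})\ =\ U_B+\theta\ \ge\ \tfrac32U_B .
\]
Hence $\max\{U_S,U_C\}\ge\frac34U_B$.

For sharpness, take no mutation, $p_1=1$, $p_0^T=1/2$ and $\theta\downarrow1/2$. Then $U_B=1$, while $U_S=U_C=(1+\theta)/2\to3/4$ and $U_N\to1/2$.\eproof

\end{document}
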